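# Convergence Time versus Stickiness Violation Trade-offs for Hash-Based Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hash-based load balancer must re-assign part of its hash space when server capacities change. Doing so at once violates the stickiness of the $L$ flows that are active there on average. Doing so gradually lets some of them finish first. Liang and Borst raised the resulting trade-off for their bin-based scheme and left it open.

We determine this trade-off up to constant factors for Poisson flow arrivals, uniform hash values and exponential durations. Suppose a share $\Delta$ of the hash space must move within $T\ge\log(e/\Delta)$ mean flow durations. If the family of forwarding tables has VC dimension $d$, no causal controller avoids more than $O(\sqrt{LdT})$ violations in expectation. A table of $d$ movable ranges avoids $\Omega(\min\{L,\sqrt{LdT}\})$, provided it starts with one range per server and has room for five per server. For fixed $\Delta$, equal bins need time exponential in the number of flows per entry to avoid a fixed fraction of the violations, whereas movable ranges need linear time. We also give lower bounds for general durations and for controllers that know the future.

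## I. Introduction

Data center load balancers hash each packet header to a key and look up the key in a small table. All packets of a flow reach the same server as long as the table does not change. This property is called flow stickiness. The table must change, however, when servers are added or turn out to differ in speed. Until the change is complete, some servers receive too much traffic.

In the bin-based scheme of Liang and Borst [1], the keys are divided into $m$ equal bins that can be re-allocated among the servers. For heterogeneous systems, they suggest moving a bin when it holds few flows. They note that this creates a trade-off between stickiness violation and convergence speed, and do not analyze it.

Several systems address the same difficulty. Wang, Butnariu and Rexford [2] change wildcard rules without disrupting existing connections. Katta, Rexford and Walker [3] split an update into rounds, exchanging time for rule space. Prism [4] keeps individual hardware entries only for flows whose bin has moved, and JET [5] tracks only connections that may be remapped. Other designs let servers relay packets [6] or put state in packet headers [7]. These last two mechanisms lie outside our model.

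On the theoretical side, there are bounds on the number of moves needed to keep hashed loads balanced [8] and on the space needed for stable perfect hashing [9]. In learning theory, the VC dimension governs how fast a drifting concept can be tracked [10], [11]. There the drift is imposed on the learner, whereas our controller chooses it in response to the sample. We know of no earlier lower bound that relates convergence time, table size and stickiness violation for general tables.

This paper gives such a bound and matches it. Let $L$ be the mean number of flows that an immediate update would violate, and measure time in mean flow durations. Our constructions use $m$ movable ranges, start from one range per server, and require $m$ to be at least five times the number of servers. The results are as follows.

- **A square-root law.** For exponential durations and $T\ge\log(e/\Delta)$, the largest fraction of violations that a causal controller can avoid with $m$ ranges is $\Theta(\min\{1,\sqrt{mT/L}\})$. No table family of VC dimension $m$ does better by more than a constant factor.
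- **The time needed for perfect stickiness.** For fixed $\Delta$ and large $L/m$, avoiding all violations with probability $1/2$ takes time $\Theta(L/m)$ if durations have finite variance. It takes time $\Theta((L/m)^{1/(\alpha-1)})$ if they have a power tail of index $\alpha\in(1,2)$. Knowing the future does not change these orders.
- **An exponential gap.** For fixed $\Delta$, every re-allocation rule for $m$ equal bins needs time exponential in $L/m$ to avoid a fixed fraction of the violations.

The main contribution is the lower bound. A controller may move keys back and forth and choose them by inspecting the flows. We use bisection in time to charge each key to a single move. The resulting sets have bounded complexity per table entry and unit of time, so no logarithmic factor is lost for causal controllers.

Section II describes the model and Section III gives the lower bounds. Section IV presents two matching schemes, Section V treats the bin-based scheme, and Section VI concludes. The two longer proofs are in the Appendix.

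## II. Preliminaries

### A. Model Description

There are $n\ge2$ servers. Flows start according to a Poisson process of rate $N$ on the whole time axis. They have independent uniform keys in $[0,1)$ and independent durations, distributed as a variable $\sigma$ with mean 1. Thus $N$ flows are active on average, and $N=n\rho$ in the notation of [1]. The remaining duration $R$ of an active flow satisfies
$$\mathbb P\{R>t\}=\int_t^\infty \mathbb P\{\sigma>u\}\,du .$$

A *table* is a measurable map $f$ from keys to servers. The *share* of a server is the measure of the keys mapped to it. An *architecture* is a family of tables. It has *dimension at most* $d$, where $d\ge1$, if for every set $A$ of servers the sets $f^{-1}(A)$ form a class of VC dimension at most $d$. For example:

- A table encoded in $M$ bits, in any way, has dimension at most $M$.
- A *bin table* is constant on each of $m$ fixed bins of measure $1/m$. It has dimension at most $m$.
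- A *range table* is constant on each of at most $m$ intervals with freely chosen endpoints. Single points count as intervals. It has dimension at most $m$, since it cannot label $m+1$ points alternately.

A *controller* changes the table finitely many times during $[0,T]$, always within the architecture. A change made at time $t$ takes effect just after $t$, so the table $f_t$ is left-continuous in $t$.

A controller is *causal* if its decisions up to time $t$ depend only on independent randomness and on the keys, starts and ends of flows up to time $t$. Its own memory and communication are unlimited. A general controller may also know the future.

### B. Performance Metrics

The initial table has shares $w_\ell$. The final table must have prescribed shares $w^*_\ell$, for instance proportional to the server speeds. Put
$$A=\{\ell:w^*_\ell>w_\ell\},\qquad \Delta=\sum_{\ell\in A}(w^*_\ell-w_\ell)>0,\qquad L=N\Delta,\qquad \gamma=\log(e/\Delta).$$
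The deadline $T$ measures convergence time. Our lower bounds use only that the total share of $A$ grows by at least $\Delta$. They therefore cover approximate convergence too, with a smaller $\Delta$.

As in [1], a flow is *violated* if its key is mapped to more than one server during its lifetime. Let $V$ be the number of violated flows, each counted once. Moving a fixed set of measure $\Delta$ at once gives $\mathbb EV=L$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We assume that suprema over the architecture are measurable, as they are for finite families and range tables.

## III. Lower Bounds for General Tables

Throughout this section the architecture has dimension at most $d$.

**Theorem 1.** *For exponential durations, every causal controller satisfies*
$$\mathbb EV\ \ge\ L-C\sqrt{Ld\,(T+\gamma)} .$$

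*Proof.* See Appendix C. ∎

The next bound needs neither of these two assumptions. For $T>0$, set
$$q_0=\mathbb P\{R>T\},\qquad q_r=\mathbb P\{2^{-r}T<R\le 2^{1-r}T\}\quad(r\ge1),\qquad K_r=d\,\bigl(2^r+\log(1/\Delta)\bigr).$$

**Theorem 2.** *For any duration distribution, every controller satisfies*
$$\mathbb EV\ \ge\ \sum_{r\ge0}\Bigl(Lq_r-C\sqrt{Lq_rK_r}\Bigr)^+ .$$
*Moreover, $\mathbb P\{V=0\}\le C\sqrt{K_r/(Lq_r)}$ whenever $q_r>0$.*

Both theorems rest on the following construction.

**Bisection in time.** Let $\mathcal U$ be the class of sets $f^{-1}(A)$, and let $J=2^H$. Take $U_0,\dots,U_J\in\mathcal U$ with $|U_J\setminus U_0|\ge\Delta$. Put $D=(U_J\setminus U_0)\cap[0,y)$, with the least $y$ for which $|D|=\Delta$.

For $x\in D$, start with the index interval $[0,J]$. If $x$ belongs to the set indexed by the midpoint, keep the lower half. Otherwise keep the upper half. Repeat until the interval has the form $[j-1,j]$, and let $D_j$ be the set of keys that end there. Then $D_1,\dots,D_J$ partition $D$, and
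$$D_j\subseteq U_j\setminus U_{j-1}. \tag{1}$$

A *search set* is any set
$$F=\bigcup_{j=1}^J(D_j\cap B_j)\times\{j\}$$
obtained from such a sequence and arbitrary $B_1,\dots,B_J\in\mathcal U$. Its measure $|F|=\sum_j|D_j\cap B_j|$ is at most $\Delta$.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $\Pi$ be a Poisson process of intensity $\kappa$ on $[0,1)\times\{1,\dots,J\}$. Put $\Lambda=\kappa\Delta$ and $K=d(J+\log(1/\Delta))$, and let the suprema below range over all search sets.*

*(a) For every $\kappa$, $\ \mathbb E\sup_F(\kappa|F|-\Pi(F))^+\le C\sqrt{\Lambda K}$.*

*(b) If $\Lambda\ge c_0K$, then $\mathbb E\sup_F\bigl|\Pi(F)-\kappa|F|\bigr|\le C\sqrt{\Lambda K}$.*

*(c) Let $\Lambda\ge c_0K$. Suppose the points carry marks $\xi_i\in[-2,2]$ such that, for all nonzero $\eta\in\{-1,0,1\}^\Pi$ and all $z>0$,*
$$\mathbb P\Bigl\{\Bigl|\sum_i\eta_i\xi_i\Bigr|\ge z\ \Big|\ \Pi\Bigr\}\le2\exp\Bigl(-\frac{z^2}{6\sum_i\eta_i^2}\Bigr). \tag{2}$$
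*Then $\mathbb E\sup_F\bigl|\sum_{i\in F\cap\Pi}\xi_i\bigr|\le C\sqrt{\Lambda K}$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* For each $r$, divide $[0,T]$ into $2^r$ equal slots. Apply the bisection to the sets $f_t^{-1}(A)$ at the slot endpoints. At time $T$ use the final table, which is harmless because almost surely no flow ends exactly then.

Each $x\in D$ receives a slot $I_r(x)$, and for $r\ge1$ this is one half of $I_{r-1}(x)$. By (1), a flow with key $x$ is violated if its lifetime contains some $I_r(x)$. Let $V_r$ count the flows for which $r$ is the least such index. Then $V\ge\sum_rV_r$.

For a fixed slot $I$ at level $r$, consider the flows whose lifetime contains $I$ but not the parent of $I$. For $r=0$, drop the second condition. Their keys form a Poisson process $\Pi_I$ of intensity $Nq_r$.

If $I$ is a lower half, these flows end in the sibling of $I$. The processes belonging to lower halves thus involve disjoint sets of flows and are independent. The same holds for upper halves, whose flows start in the sibling.

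Apply Lemma 1(a) once to the lower halves and once to the upper halves, filling the unused slots with independent Poisson processes. Take $B_j=U_j$ in the used slots and $B_j=U_{j-1}$ in the others. By (1), this retains exactly the sets $D_j$ of the used slots. For $r=0$ one application suffices. Adding the bounds gives
$$\mathbb E\,(Lq_r-V_r)^+\le C\sqrt{Lq_rK_r}.$$
The first claim follows since $V_r\ge0$. The second follows from Markov's inequality. ∎

Theorem 1 therefore extends, up to a logarithm, to controllers that know the future.

**Corollary 1.** *For exponential durations and $\theta=d(T+\gamma)/L\le1$, every controller satisfies $L-\mathbb EV\le CL\sqrt\theta\,\log(e/\theta)$.*

*Proof.* Extend the deadline to $T+\gamma$ and put $\tau_r=2^{-r}(T+\gamma)$. Then $q_r\le\tau_re^{-\tau_r}$ and $K_r\le\theta L(1+1/\tau_r)$. Since $\sum_rq_r=1$, Theorem 2 gives
$$L-\mathbb EV\le L\sum_r\min\Bigl\{\tau_r,\ C\sqrt{\theta(1+\tau_r)e^{-\tau_r}}\Bigr\}.$$
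The terms with $\tau_r\le\theta$ or $\tau_r\ge1$ sum to $O(\sqrt\theta)$. There are $O(\log(e/\theta))$ other terms, each of size $O(\sqrt\theta)$. ∎

## IV. Range-Based Load Balancing Schemes

In this section we use range tables with $m\ge5n$ entries, starting from one range per server. Put $k=\lfloor m/2\rfloor-n$, so that $k\ge m/4$.

Each server whose share must shrink gives up the right end of its range. Concatenate these pieces into a line $W$ of length $\Delta$, and divide $W$ into consecutive pieces for the servers in $A$. To *move* a key means to map it to its new server.

Altogether this uses at most $2n-2$ cut points, which leaves room for $2k+1$ more. Both schemes below are causal and respect this budget.

### Scheme (I): sweep with pinning

This scheme combines incremental updates [3] with individual entries for affected flows [2], [4]. The mechanism is thus familiar. What we add is its analysis and its optimality.

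A pointer travels through $W$ at infinite speed and moves the keys it passes. When it meets the key of an active flow, it *pins* that key to the old server with a single-point range. A pin is released when its flow ends or after a timeout $\tau\in(0,\infty]$, whichever comes first. The pointer stands still whenever $k$ pins are in use.

At time $T$, any keys ahead of the pointer are moved at once. The remaining pins may stay, since they do not affect the shares.

**Theorem 3.** *For $T>0$, Scheme (I) has the following properties.*

*(a) If $\tau=\infty$, then $\mathbb P\{V>0\}\le L\,\mathbb E\min\{R,T\}/(kT)$.*

*(b) If $\tau<\infty$ and $L\,\mathbb E\min\{R,\tau\}\le kT/2$, then $\mathbb EV\le L\,\mathbb P\{R>\tau\}+2L\tau/(kT)$.*

*(c) If $\tau=\infty$ and durations are exponential, then $V$ is distributed as $(X-k-P)^+$. Here $X$ and $P$ are independent Poisson variables with means $L$ and $kT$.*

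*Proof.* First let the sweep run without a deadline. The time at which the pointer passes a position depends only on flows with earlier keys. By the strong Markov property of the Poisson process in the key coordinate, the flows met form a Poisson process of rate $N$ along $W$. Their remaining durations $R_1,\dots,R_X$ are independent copies of $R$. For the same reason, given the sweep up to time $T$, the active flows ahead of the pointer form a Poisson process of rate $N$.

If the sweep is unfinished at time $T$, then $k$ pins were in use throughout. Hence
$$Z:=\sum_{i=1}^X\min\{R_i,\tau,T\}\ge kT.$$
Markov's inequality gives (a).

In (b), $Z$ has mean at most $kT/2$ and variance at most $\tau kT/2$. By Chebyshev's inequality, the sweep is unfinished with probability at most $2\tau/(kT)$. In that event the final move violates at most $L$ flows in conditional expectation. Timeouts violate at most $L\,\mathbb P\{R>\tau\}$ flows in expectation.

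In (c), pins are released at rate $k$ until the sweep finishes, independently of the positions of the flows met. By time $T$ the pointer has therefore met $\min\{X,k+P\}$ flows. The flows ahead of it have the same conditional law as those it would have met later. ∎

In the exponential case Scheme (I) avoids at most $k(T+1)$ violations on average. For short deadlines this is far below what Theorem 1 permits. The next scheme closes the gap.

### Scheme (II): postponement of crowded cells

Let $T\ge1$ and $J=\lfloor T\rfloor$. Divide $W$ into $k$ equal segments, and each segment into $J$ equal cells. A cell holds $w=L/(kJ)$ flows on average.

At time $j-1$, inspect cell $j$ of every segment. Move it immediately if it holds at most $w$ flows, and otherwise move it at time $j$. The moved part of each segment is always an initial interval, so $2k$ extra cut points suffice.

**Theorem 4.** *For exponential durations, Scheme (II) satisfies*
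$$L-\mathbb EV\ \ge\ \tfrac17\min\Bigl\{L,\sqrt{Lk\lfloor T\rfloor}\Bigr\}.$$

*Proof.* The number $X$ of flows in a cell at inspection is Poisson with mean $w$. Its conditional mean one time unit later is $w+e^{-1}(X-w)$. Hence
$$L-\mathbb EV=(1-e^{-1})\,kJ\,\mathbb E(X-w)^+ .$$
By Hölder's inequality,
$$2\,\mathbb E(X-w)^+=\mathbb E|X-w|\ge\frac{(\mathbb E(X-w)^2)^{3/2}}{(\mathbb E(X-w)^4)^{1/2}}=\frac{w}{\sqrt{1+3w}}\ge\tfrac12\min\{w,\sqrt w\}.$$
Finally, $(1-e^{-1})/4>1/7$. ∎

Theorems 1 and 4 together give the square-root law.

**Corollary 2.** *In the setting of this section, let durations be exponential and $T\ge\gamma$. Then*
$$\sup_{\text{causal controllers}}\Bigl(1-\frac{\mathbb EV}{L}\Bigr)\ \asymp\ \min\Bigl\{1,\sqrt{\frac{mT}{L}}\Bigr\}.$$
*The upper bound holds for every architecture of dimension at most $m$.*

Scheme (II) uses at most $J2^k$ different tables. The same law therefore holds with $m$ replaced by a budget of $M\ge2+2\log_2T$ bits, if the architecture may be designed for the given update.

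**Influence of the duration distribution.** Let $T_0$ be the infimum of the deadlines for which $\mathbb P\{V=0\}\ge1/2$ is achievable.

**Corollary 3.** *In the setting of this section, fix $\Delta$ and the duration distribution, on which all constants may depend. The following hold for large $L/m$, for both causal and general controllers.*

*(a) If $\sigma$ has finite variance, then $T_0\asymp L/m$.*

*(b) If $\mathbb P\{\sigma>t\}\asymp t^{-\alpha}$ for $t\ge1$, with $1<\alpha<2$, then $T_0\asymp(L/m)^{1/(\alpha-1)}$.*

*(c) In case (b), let $T=\theta L/m$ with $\theta$ above a suitable constant. Once $L/m$ is large enough in terms of $\theta$,*
$$\inf\ \mathbb EV/L\ \asymp\ \theta^{-(\alpha-1)/(2-\alpha)}.$$

*Proof.* (a) Here $\mathbb ER<\infty$, so Theorem 3(a) gives the upper bound. For the lower bound, fix $t_0>0$ with $\mathbb P\{\sigma>4t_0\}>0$. For $T\ge2t_0$, choose $r\ge1$ with $2^{-r}T\in[t_0,2t_0)$. Then $q_r\ge t_0\,\mathbb P\{\sigma>4t_0\}$. Theorem 2 gives $\mathbb P\{V=0\}\le C\sqrt{m(T+\gamma)/L}$, which is below $1/2$ at $T=cL/m$.

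(b) For $t\ge1$ we have
$$\mathbb P\{R>t\}\asymp\mathbb P\{t<R\le2t\}\asymp t^{1-\alpha},\qquad \mathbb E\min\{R,t\}\asymp t^{2-\alpha}.$$
Apply Theorem 3(a), and Theorem 2 with $r=0$.

(c) For the upper bound, use Theorem 3(b) with $\tau=(c\theta)^{1/(2-\alpha)}$. Its second term is at most $8\tau/\theta$, which is negligible for large $L$.

For the lower bound, choose $r\ge1$ so that $t=2^{-r}T$ lies between $(C_1\theta)^{1/(2-\alpha)}$ and twice that value. For large $L/m$ we have $K_r\le2\theta L/t$, so $K_r/(Lq_r)\le C/C_1$. With $C_1$ large, Theorem 2 gives $\mathbb EV\ge Lq_r/2\ge cLt^{1-\alpha}$. ∎

## V. Bin-Based Load Balancing Scheme

### A. Convergence Time

We return to the architecture of [1], with $b=N/m$ flows per bin on average. For $0\le v<1$, put
$$I(v)=1-v+v\log v,\qquad \varphi_v=\frac{(1+bT)\,e^{-bI(v)}}{\Delta},$$
where $I(0)=1$.

**Theorem 5.** *For a bin table, any duration distribution and any controller,*
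$$\mathbb EV\ge vL(1-\varphi_v)\qquad\text{and}\qquad\mathbb P\{V=0\}\le\varphi_0 .$$

*Proof.* The occupancy $X(t)$ of a bin is stationary and Poisson with mean $b$. Let $i=\lfloor vb\rfloor$. By stationarity, the mean number of steps from $i+1$ to $i$ during $[0,T]$ equals the mean number of steps from $i$ to $i+1$. Arrivals are Poisson of rate $b$, so the latter is $bT\,\mathbb P\{X=i\}$. The Chernoff bound now gives
$$\mathbb P\Bigl\{\min_{0\le t\le T}X(t)\le vb\Bigr\}\le(1+bT)\,\mathbb P\{X\le vb\}\le\Delta\varphi_v .$$

Let $Z$ count the bins in which this event occurs, so that $\mathbb EZ\le\Delta m\varphi_v$. At least $\Delta m$ bins change server. Each of them that is not counted by $Z$ violates more than $vb$ flows. Thus $V\ge vb(\Delta m-Z)$, which proves the first claim. For $v=0$, the event $V=0$ forces $Z\ge\Delta m$, and Markov's inequality proves the second. ∎

**Price of fixed bins.** Take $v=1-\epsilon/2$ and use $I(v)\ge(1-v)^2/2$. Then $\mathbb EV\le(1-\epsilon)L$ requires
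$$1+bT\ \ge\ \tfrac12\,\epsilon\Delta\,e^{\epsilon^2b/8}.$$
This applies in particular to any rule that waits for bins to become almost empty. By contrast, for durations of finite variance, the range table of Section IV achieves perfect stickiness with probability at least $1/2$ in time $O(L/m)=O(\Delta b)$.

### B. Numerical Evaluation

We evaluate the bounds at the parameters of [1]: $n=500$, $\rho=150$, $m=10n$, and exponential durations of mean 1.5 seconds. Suppose half of the servers must gain 20% of their equal shares and the other half must lose 20%. Then $\Delta=0.1$, $L=7500$ and $b=15$.

With bins, $\mathbb P\{V=0\}\ge1/2$ requires $1+15T\ge0.05\,e^{15}$. This is **more than 4.5 hours**, even with knowledge of the future.

With ranges, $k=2000$. At $T=3$, the variable $X-P$ in Theorem 3(c) has mean $1500$ and variance $13500$. By Chebyshev's inequality, Scheme (I) converges within **4.5 seconds** and violates no flow with probability above $0.94$.

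This comparison counts table entries. A range entry takes more bits than a bin entry, and Scheme (I) needs to know the keys of the active flows that it passes.

## VI. Conclusion

For exponential durations, causal control and $T\ge\log(e/\Delta)$, the best achievable saving is determined up to constants by the product of table dimension and convergence time. Movable ranges attain it, while equal fixed bins need exponentially more time to save a fixed fraction. We have not determined the sharp constants, nor whether the logarithm in Corollary 1 is necessary.

## Appendix

### A. Standard tools

The *trace* of a set on a finite point set is their intersection. Besides Hoeffding's inequality, we use the following results.

**(T1) Sauer–Shelah** [13]. A class of VC dimension at most $v$ has at most $(es/v)^v$ traces on a set of at most $s$ points, for $s\ge v\ge1$.

**(T2) Haussler** [14]. For $0<\delta\le s$, these traces can be covered by $(Cs/\delta)^v$ Hamming balls of radius $\delta$.

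**(T3) Dudley** [13]. Let $Z$ be a process on a finite metric space with metric $\varrho$, vanishing at some point. Suppose $\mathbb P\{|Z_S-Z_{S'}|\ge z\}\le2e^{-z^2/(6\varrho(S,S')^2)}$ for all $S\ne S'$. Then $\mathbb E\sup|Z|\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N(\epsilon)$ is the covering number. Allowing centers in a larger metric space changes only $C$.

**(T4) Bernstein** [15]. Let $Q$ be a martingale starting at 0, with jumps of size at most 1 and predictable quadratic variation at most $v$. Then $\mathbb P\{|Q_t|\ge z\}\le2e^{-z^2/(2(v+z))}$.

### B. Proof of Lemma 1

Assume $\Lambda\ge c_0K$ until the last paragraph.

For $1\le h\le H$, divide the slots into dyadic blocks of size $2^h$. In each block, the set indexed by the midpoint sends every key toward one half. Let $G_h$ consist of the pairs $(x,j)$ such that $j$ lies in the half of its block toward which $x$ is sent. Put $G_0=\bigcup_jB_j\times\{j\}$ and
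$$F^H=D\times\{1,\dots,J\},\qquad F^{h-1}=F^h\cap G_h .$$
Then $F=F^0\cap G_0$.

Within one block, $G_h$ is the symmetric difference of a fixed set and a set $U\times\text{block}$ with $U\in\mathcal U$. Summing over the blocks, the possible sets $G_h$ have VC dimension at most
$$d_h=dJ2^{-h}.$$
The same bound holds for the patterns of directions in which points are sent, and for $G_0$ when $h=0$.

The possible sets $D$ have at most $(es/d)^{3d}$ traces on $s\ge d$ points. Since $(20e)^3<2^{20}$, their VC dimension is at most $20d$.

**Step 1: all traces are small.** Define
$$S=20d\log\frac{4e\kappa J}{20d}+\sum_{h=1}^Hd_h\log\frac{64e\,2^h\Lambda}{d_h}.$$
We have $\kappa J/d=(\Lambda/dJ)\,J^2/\Delta$ and $2^h\Lambda/d_h=4^h\Lambda/(dJ)$. Also, $u\log(e\Lambda/u)$ increases on $(0,\Lambda]$. Therefore
$$S\le CK+CdJ\log\frac{e\Lambda}{dJ}\le CK\log\frac{e\Lambda}{K}\le\Lambda \tag{3}$$
if $c_0$ is large enough.

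Put
$$s_h=2^h\Lambda\Bigl(3+\sum_{i=h+1}^H\sqrt{i2^{-i}}\Bigr)^2 .$$
The sum is less than 5. Hence
$$s_H=9J\Lambda,\qquad s_h\le64\cdot2^h\Lambda,\qquad s_{h-1}\ge s_h/2+\sqrt{hs_h\Lambda}. \tag{4}$$
Let $E_h$ be the event that $|\Pi|\le4\kappa J$ and that $\Pi(F^i)\le s_i$ for all $i\ge h$ and all choices of the sets.

We bound the probability that $E_H$ fails by double sampling [12]. Let $\Pi'$ be an independent copy of $\Pi$. If some $F^H$ contains more than $9J\Lambda$ points of $\Pi$, then with conditional probability at least $1/2$ it contains at most $2J\Lambda$ points of $\Pi'$.

The union $\Pi\cup\Pi'$ has more than $4\kappa J$ points with probability at most $(e/4)^{2\kappa J}\le e^{-\Lambda/2}$. Otherwise, by (T1) and (3), the sets $F^H$ have at most $e^\Lambda$ traces on it. Given the union, its points belong to $\Pi$ independently with probability $1/2$. A trace of size at least $9J\Lambda$ has a fraction $9/11$ or more in $\Pi$ with probability at most $e^{-1.8\Lambda}$, by Hoeffding's inequality. Thus $\mathbb P(E_H^c)\le5e^{-\Lambda/2}$.

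Now let $1\le h\le H$. Condition on the keys of all points and on the block of size $2^h$ containing each point. This determines $E_h$. It also determines the family of pairs consisting of a trace of $F^h$ and the directions in which its points are sent. On $E_h$, repeated use of (T1), together with (3) and (4), shows that there are at most $e^\Lambda$ such pairs.

The halves in which the points actually lie are still independent fair coin flips. For a fixed pair, each point therefore remains in $F^{h-1}$ independently with probability $1/2$. By (4) and Hoeffding's inequality, more than $s_{h-1}$ remain with probability at most $e^{-2h\Lambda}$. Thus $\mathbb P(E_h\setminus E_{h-1})\le e^{-h\Lambda}$, and
$$\mathbb P(E_0^c)\le Ce^{-\Lambda/2}. \tag{5}$$

**Step 2: covering the traces.** Assume $E_0$, and let $0<\delta\le64\Lambda$. By (T2), the traces of the sets $F^H$ have a cover of radius $\delta/(4J)$ and size at most $(C\kappa J^2/\delta)^{20d}$.

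Refine this cover for $h=H,\dots,0$ as follows. Discard every center whose ball contains no trace of a set $F^h$. Each remaining center has at most $s_h+\delta\le128\cdot2^h\Lambda$ points. By (T2), its intersections with the sets $G_h$ can be covered by $(C4^h\Lambda/\delta)^{d_h}$ balls of radius $\delta2^{-h-2}$. Take their centers as the new centers.

Intersecting two sets with the same set does not increase their Hamming distance. The radii therefore add up, and their total stays below $\delta$. We obtain a cover of the traces of all search sets with radius $\delta$. The logarithm of its size is at most
$$20d\log\frac{C\Lambda J^2}{\Delta\delta}+\sum_{h=0}^Hd_h\log\frac{C4^h\Lambda}{\delta}\ \le\ CK\log\frac{128\Lambda}{\delta}. \tag{6}$$

**Step 3: chaining.** To prove (c), condition on $\Pi$. Apply (T3) to the traces and the empty set, with the square root of the Hamming distance as the metric. Condition (2) gives the increment bound. On $E_0$ every trace has at most $64\Lambda$ points. By (6), the conditional expectation of the supremum is then at most
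$$C\int_0^{8\sqrt\Lambda}\sqrt{K\log(128\Lambda/\epsilon^2)}\,d\epsilon\le C\sqrt{\Lambda K}.$$

Off $E_0$, the supremum is at most $2|\Pi|$. Note that $\kappa J\le\Lambda e^K$. By (5) and Cauchy–Schwarz, this event contributes at most $C\Lambda e^{K-\Lambda/4}\le C$. This proves (c).

For (b), Jensen's inequality bounds the left side by $\mathbb E\sup_F|\Pi(F)-\Pi'(F)|$. Apply (c) to $\Pi\cup\Pi'$, with independent signs as marks.

Part (a) follows from (b) if $\Lambda\ge c_0K$. Otherwise $\kappa|F|\le\Lambda\le\sqrt{c_0\Lambda K}$. ∎

### C. Proof of Theorem 1

Let $J$ be the least power of two exceeding $T$. Then $K=d(J+\log(1/\Delta))\le2d(T+\gamma)$. We may assume $L\ge c_0K$, since otherwise the theorem follows from $V\ge0$.

Write $U_t=f_t^{-1}(A)$, and call $(j-1,j]$ slot $j$. Apply the bisection to $U_0,\dots,U_J$. For $0\le s\le1$, define the search sets
$$F_s=\bigcup_{j=1}^J(D_j\cap U_{j-1+s})\times\{j\}.$$
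By (1), $F_1=\bigcup_jD_j\times\{j\}$ and $|F_1|=\Delta$.

**Step 1: a signed count.** Let $i$ denote a flow with key $x_i$, paired with a slot $j$. Let $X_i(s)$ be the right-continuous indicator that the flow is active at time $j-1+s$. Let $u_i(s)$ be the indicator that $x_i\in U_{j-1+s}$. Put
$$Y_i=X_i(1)-\int_{(0,1]}u_i(s)\,dX_i(s).$$

If $x_i\in D_j$, then $u_i(0)=0$ and $u_i(1)=1$. In that case $Y_i=u_i(s_2)-u_i(s_1)$, where $[s_1,s_2]$ is the part of the slot during which the flow is active, and $Y_i=0$ if there is no such part. So $Y_i$ is at most the indicator that the flow is violated. Moreover, $Y_i\ge0$ if the flow started before the slot.

Each key lies in at most one $D_j$. Hence $V$ is at least the sum of $Y_i$ over all pairs with $x_i\in D_j$.

**Step 2: age classes.** For $a\ge1$, let $\Pi_a$ consist of the points $(x_i,j)$ whose flow starts in slot $j-a$ and is active at time $j-1$. Different values of $j$ involve different flows. So $\Pi_a$ is Poisson with intensity $\kappa_a=N(e^{1-a}-e^{-a})$. Given $\Pi_a$, the remaining durations after time $j-1$ are independent exponentials. Put
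$$p_a(s)=e^{-s},\qquad g_i(s)=-X_i(s).$$

For $a=0$, generate the flows that start in slots $1,\dots,J$ as follows. Take a Poisson process $\Pi_0$ of intensity $\kappa_0=2N$, and give each point an independent offset uniform on $(0,2)$. A point starts a flow at that offset within its slot if the offset is at most 1. Otherwise it never starts, and $X_i\equiv0$. This produces the correct arrival process. Put
$$p_0(s)=\frac{1-e^{-s}}2,\qquad g_i(s)=\frac{\mathbf 1\{i\text{ has not started by }s\}}{2-s}-X_i(s).$$

In each class, given $\Pi_a$, the processes $(X_i,g_i)$ are independent. They satisfy $|g_i|\le1$, $\mathbb EX_i(s)=p_a(s)$ and $\mathbb Eg_i(s)=p_a'(s)$. Define
$$Y^{(a)}=\sum_{i\in F_1\cap\Pi_a}Y_i,\qquad y^{(a)}=\kappa_a\Bigl(p_a(1)\Delta-\int_0^1p_a'(s)\,|F_s|\,ds\Bigr).$$
Since $\sum_a\kappa_ap_a(s)=N$ for every $s$, we have
$$V\ge\sum_{a\ge0}Y^{(a)},\qquad\sum_{a\ge0}y^{(a)}=L. \tag{7}$$

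**Step 3: martingale marks.** Fix $a$. Use the filtration generated by the flow history, with $\Pi_a$ and the controller's randomness revealed at the outset. By Step 2,
$$Q_i(s)=X_i(s)-X_i(0)-\int_0^sg_i(t)\,dt$$
is a martingale during the slot of point $i$. Its jumps have size 1 and intensity at most 1, and different points almost surely never jump together. Causality and left-continuity make $u_i$ predictable.

For *every* point of $\Pi_a$, define the mark $\xi_i=\int_{(0,1]}u_i\,dQ_i$. This definition does not involve the sets $D_j$, which depend on the future.

We have $|\xi_i|\le2$. Given $\Pi_a$, fix $\eta$ with $v=\sum_i\eta_i^2>0$. Then $\sum_i\eta_i\xi_i$ is the terminal value of a martingale with jumps at most 1 and predictable quadratic variation at most $v$. Its absolute value is at most $2v$. Hence (T4), applied for $z\le2v$, gives (2).

**Step 4: summation.** Let $\Lambda_a=\kappa_a\Delta$. With all sums taken over points of $\Pi_a$,
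$$
\begin{aligned}
Y^{(a)}-y^{(a)}={}&\sum_{i\in F_1}\bigl(X_i(1)-p_a(1)\bigr)+p_a(1)\bigl(\Pi_a(F_1)-\Lambda_a\bigr)-\sum_{i\in F_1}\xi_i\\
&-\int_0^1\Bigl[\sum_{i\in F_s}\bigl(g_i(s)-p_a'(s)\bigr)+p_a'(s)\bigl(\Pi_a(F_s)-\kappa_a|F_s|\bigr)\Bigr]ds .
\end{aligned}
$$

Suppose $\Lambda_a\ge c_0K$, which includes $a=0$. Bound each of the five terms by its supremum over all search sets. The marks $X_i(1)-p_a(1)$ satisfy (2) by Hoeffding's inequality, and so do the marks $g_i(s)-p_a'(s)$ for each fixed $s$. The marks $\xi_i$ satisfy (2) by Step 3. Parts (b) and (c) of Lemma 1 give
$$\mathbb E\bigl(y^{(a)}-Y^{(a)}\bigr)\le C\sqrt{\Lambda_aK}. \tag{8}$$

If $\Lambda_a<c_0K$, then $a\ge1$. So $Y^{(a)}\ge0$ and $y^{(a)}\le\Lambda_a\le\sqrt{c_0\Lambda_aK}$, and (8) holds again.

Finally, $\Lambda_0=2L$ and $\Lambda_a\le Le^{1-a}$ for $a\ge1$. Summing (8) and using (7) yields
$$L-\mathbb EV\le C\sqrt{LK}\le C\sqrt{Ld\,(T+\gamma)}.\qquad∎$$

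## References

[1] Q. Liang and S. Borst, "Delay versus stickiness violation trade-offs for load balancing in large-scale data centers," arXiv:1703.10575, 2017.

[2] R. Wang, D. Butnariu and J. Rexford, "OpenFlow-based server load balancing gone wild," *Hot-ICE*, 2011.

[3] N. P. Katta, J. Rexford and D. Walker, "Incremental consistent updates," *HotSDN*, 2013.

[4] R. Cohen, M. Kadosh, A. Lo and Q. Sayah, "LB scalability: Achieving the right balance between being stateful and stateless," arXiv:2010.13385, 2020.

[5] G. Mendelson, S. Vargaftik, D. H. Lorenz, K. Barabash, I. Keslassy and A. Orda, "Load balancing with JET: Just enough tracking for connection consistency," *CoNEXT*, 2021.

[6] V. Olteanu, A. Agache, A. Voinescu and C. Raiciu, "Stateless datacenter load-balancing with Beamer," *NSDI*, 2018.

[7] T. Barbette et al., "A high-speed load-balancer design with guaranteed per-connection-consistency," *NSDI*, 2020.

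[8] V. Mirrokni, M. Thorup and M. Zadimoghaddam, "Consistent hashing with bounded loads," *SODA*, 2018.

[9] E. D. Demaine, F. Meyer auf der Heide, R. Pagh and M. Pătraşcu, "De dictionariis dynamicis pauco spatio utentibus," *LATIN*, 2006.

[10] D. P. Helmbold and P. M. Long, "Tracking drifting concepts by minimizing disagreements," *Machine Learning* 14, 1994.

[11] P. M. Long, "The complexity of learning according to two models of a drifting environment," *Machine Learning* 37, 1999.

[12] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.* 16, 1971.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Chapter 8.

[14] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A* 69, 1995.

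[15] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Ann. Statist.* 23, 1995.
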